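\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{geometry}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\WW}{\mathscr{W}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Geodesic slopes and tangent norms]
{Slopes along geodesics and the shape of tangent norms in metric measure spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

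\begin{abstract}
We answer a question of Ambrosio and Rajala on when the slope of a Lipschitz function can be measured along geodesics. In every geodesic doubling space with a Poincar\'e inequality we bound the slope along geodesics from below by an explicit function of the differential and of the tangent norm. On compact spaces this bound is attained after a generic continuous conformal change of the distance. This gives a necessary and sufficient condition for the two slopes to agree throughout a conformal class. We also prove that the slope along geodesics is an upper gradient if lines do not branch in the tangent spaces, and that it can fail to be one in non-branching spaces bi-Lipschitz to a flat torus.
\end{abstract}

\maketitle

\section{Introduction}

Since the work of Heinonen and Koskela \cite{HK}, first order calculus on metric spaces has been carried out along curves. Cheeger \cite{C} showed that nothing is lost in this way if the space carries a doubling measure and supports a Poincar\'e inequality (we then speak of a PI space). In such a space the slope $|\nabla f|$ of a Lipschitz function is its minimal upper gradient, and it is also the norm of a differential $Df$ acting on finite dimensional normed tangent spaces.

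Optimal transport and comparison geometry, however, work with shortest curves only. For this reason Ambrosio and Rajala \cite{AR} introduced the \emph{lower ascending slope along geodesics}
\begin{equation}\label{eq:slope}
 |\nabla_g^+f|(x)=\sup_\gamma\liminf_{s\downarrow0}\frac{[f(\gamma_s)-f(x)]^+}{d(\gamma_s,x)},
\end{equation}
in which $\gamma$ ranges over the nonconstant geodesics issuing from $x$, and based on it their extension of Brenier's theorem. Allowing all absolutely continuous curves in \eqref{eq:slope} gives a quantity $|\nabla_c^+f|$, which in PI spaces equals $|\nabla f|$ almost everywhere. In \cite[Question~3.6]{AR} they ask for the assumptions under which, for all Lipschitz $f$,
\begin{enumerate}
 \item[(i)] $|\nabla_g^+f|=|\nabla_c^+f|$ almost everywhere;
 \item[(ii)] $|\nabla_g^+f|$ is an upper gradient of $f$.
\end{enumerate}
They give a counterexample to (ii), pointing out that it is neither doubling nor non-branching, and they observe that (ii) implies (i) in PI spaces.

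The theory of optimal maps has since advanced by other methods, see \cite{RS,CM,Ke,LMS}. When measures can be interpolated with bounded densities it is known that curves can be traded for geodesics \cite{GN}, and in this way (i) follows from synthetic Ricci bounds (Remark~\ref{rem:mcp}). Without such bounds the closest result is due to Cheeger, Kleiner and Schioppa \cite{CKS}: velocities of Lipschitz curve fragments are dense in almost every tangent space. Those fragments have no minimizing property, and we know of no earlier answer to either question for PI spaces or for non-branching spaces.

It turns out that (i) is governed by the convex geometry of the tangent norm. For a covector $\eta$ at $x$ put
\[
 \NN_x(\eta)=\sup_F\ \min_{v\in F}\,[\eta(v)]^+,
\]
where $F$ ranges over the maximal convex subsets of the unit sphere of the tangent norm at $x$. In Theorem~\ref{thm:lower} we prove that every geodesic PI space satisfies
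\begin{equation}\label{eq:main}
 |\nabla_g^+f|(x)\ge\NN_x(Df(x))\qquad\text{almost everywhere.}
\end{equation}
Our main result, Theorem~\ref{thm:generic}, says that on \emph{every} compact geodesic PI space \eqref{eq:main} becomes an equality once the length element is multiplied by a generic positive continuous function. Consequently (i) holds in a whole conformal class if and only if almost all tangent norms have the following property: every neighbourhood of an extreme point of the unit ball contains a maximal convex subset of the sphere. Strictly convex norms have this property, and so do smooth norms, while polyhedral norms in dimension at least two do not. A conformal change preserves doubling, the Poincar\'e inequality and all tangent spaces. Hence, on compact PI spaces, no weaker hypothesis formulated in these terms can yield (i).

The answer for (ii) is different. In Theorem~\ref{thm:upper} we prove (ii), with no reference measure, in locally doubling spaces in whose tangents lines do not branch. This includes all $RCD(K,N)$ spaces with finite $N$. For a torus with a translation invariant norm, Theorem~\ref{thm:torus} shows that (ii) holds in the whole conformal class if and only if the norm is strictly convex. The generic member of the class is moreover non-branching and satisfies Brenier's theorem. We obtain in particular a non-branching space, bi-Lipschitz to the flat torus, carrying a smooth function whose differential is nonzero almost everywhere and whose slope along geodesics vanishes almost everywhere.

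The difficulty in the negative results is that \eqref{eq:slope} involves all geodesics from $x$, and that they have to be turned through a definite angle by an arbitrarily small change of the distance. We first force the geodesics to head for one of finitely many points. We then steer the geodesics to a single point $p$ by modifying the function $d(\cdot,p)$, and only afterwards build a distance which fits the new function. The use of laminates and of points of continuity is borrowed from the Baire category method for differential inclusions \cite{DM,Ki2}.

\section{Tangent norms}\label{sec:norms}

All metric spaces below are complete, separable and geodesic, and have more than one point. Curves are absolutely continuous, and a geodesic is a shortest curve, parametrized with constant speed. We write
\[
 |\nabla f|(x)=\limsup_{z\to x}\frac{|f(z)-f(x)|}{d(z,x)},\qquad
 |\nabla^-f|(x)=\limsup_{z\to x}\frac{[f(x)-f(z)]^+}{d(z,x)}.
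\]
A function $g$ is an \emph{upper gradient} of $f$ if $|f(\gamma_1)-f(\gamma_0)|\le\int_\gamma g$ for all curves $\gamma\colon[0,1]\to X$. For Lipschitz $f$ we take from \cite[Section~3]{AR} that $|\nabla_g^+f|$ and $|\nabla_c^+f|$ are universally measurable, that the second is an upper gradient, and that the first satisfies the upper gradient inequality along geodesics.

A \emph{tangent} of $X$ at $x$ is a pointed Gromov--Hausdorff limit of $(X,d/r_k,x)$ for some $r_k\downarrow0$. The space is \emph{non-branching} if two geodesics on $[0,1]$ which agree at time $0$ and at some time in $(0,1)$ are equal. It is a \emph{PI space} if it is equipped with a nonzero doubling measure $m$ and supports a weak $(1,q)$-Poincar\'e inequality for some $1<q<\infty$. The last property is invariant under bi-Lipschitz changes of the distance.

In the next statement, (a) and (b) are due to Cheeger \cite[Theorems~4.38, 4.48 and 6.1]{C}. Part (c) is \cite[Theorem~1.11(1)]{CKS}, which says that all blow-ups of a chart at almost every point are metric submersions, rewritten by compactness as an estimate.

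\begin{theorem}\label{thm:cheeger}
Let $(X,d,m)$ be a PI space. There are countably many charts $(E,\psi)$, with Borel sets $E$ partitioning almost all of $X$ and Lipschitz maps $\psi\colon X\to\R^n$, $n=n(E)$, such that the following hold.
\begin{itemize}
 \item[(a)] For $x\in E$ the formula $|\eta|_x=|\nabla(\eta\circ\psi)|(x)$ defines a norm on $(\R^n)^*$. Every Lipschitz $f$ has at almost every $x\in E$ a differential, that is, a covector $Df(x)$ with $|\nabla(f-Df(x)\circ\psi)|(x)=0$.
 \item[(b)] Every upper gradient of a Lipschitz function $f$ is at least $|\nabla f|$ almost everywhere. The completion of the Lipschitz functions with bounded support in the norm $\|f\|_{L^q}+\||\nabla f|\|_{L^q}$ is reflexive and embeds in $L^q(m)$.
 \item[(c)] Let $\|\cdot\|_x$ be the norm on $\R^n$ dual to $|\cdot|_x$. For almost every $x\in E$ we have, as $R\downarrow0$ and uniformly in $a,b\in B(x,R)$ and $\|v\|_x\le R$,
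 \begin{equation}\label{eq:short}
  \|\psi(a)-\psi(b)\|_x\le d(a,b)+o(R),
 \end{equation}
 and there exists $z\in X$ with
 \begin{equation}\label{eq:lift}
  d(a,z)\le\|v\|_x+o(R),\qquad \psi(z)=\psi(a)+v+o(R).
 \end{equation}
\end{itemize}
\end{theorem}

We call $\|\cdot\|_x$ the \emph{tangent norm} at $x$. By (b), in a PI space property (i) means that $|\nabla_g^+f|(x)=|Df(x)|_x$ almost everywhere. We recall also that, by doubling, at a density point $x$ of a set $A$ one has $\dist(z,A)=o(d(z,x))$. In particular two Lipschitz functions which agree on $A$ have the same differential almost everywhere on $A$.

Consider now any norm $\|\cdot\|$ on $\R^n$, with dual norm $|\cdot|$ and dual unit ball $B^*$. A \emph{maximal face} is a maximal convex subset of the unit sphere. For $|\xi|=1$ let
\[
 F(\xi)=\{v:\|v\|\le1,\ \xi(v)=1\}.
\]
By separation, every convex subset of the sphere lies in some $F(\xi)$. If $\xi_k\to\xi$, all limits of points of $F(\xi_k)$ belong to $F(\xi)$, so that
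\begin{equation}\label{eq:lsc}
 \min_{F(\xi)}\eta\le\liminf_{k\to\infty}\min_{F(\xi_k)}\eta\qquad\text{for every covector }\eta.
\end{equation}

\begin{definition}
We set $\NN(\eta)=\sup_F\min_{v\in F}[\eta(v)]^+$, where $F$ ranges over the maximal faces. The norm is \emph{rounded} if every neighbourhood of every extreme point of its unit ball contains a maximal face.
\end{definition}

The function $\NN$ is $1$-Lipschitz and $\NN\le|\cdot|$. For the tangent norm at $x$ we denote it by $\NN_x$.

\begin{lemma}\label{lem:convex}
We have
\begin{equation}\label{eq:extreme}
 \NN(\eta)=\sup\Big\{\big[\min_{F(\xi)}\eta\big]^+:\ \xi\text{ is an extreme point of }B^*\Big\}.
\end{equation}
The norm is rounded if and only if $\NN=|\cdot|$. Strictly convex norms are rounded, and so are smooth norms, i.e.\ norms differentiable away from the origin.
\end{lemma}

\begin{proof}
Let $F$ be a maximal face. The elements of $B^*$ equal to $1$ on $F$ form a nonempty closed face of $B^*$, which contains an extreme point $\xi$ of $B^*$, and $F=F(\xi)$ by maximality. Conversely, by Straszewicz's theorem an extreme point of $B^*$ is a limit of exposed points $\xi_k$. Each $\xi_k$ is the only norming functional of some unit vector, so $F(\xi_k)$ is a maximal face. Together with \eqref{eq:lsc} this proves \eqref{eq:extreme}.

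Every covector attains its norm at an extreme point of the unit ball, so $\NN=|\cdot|$ for a rounded norm. Conversely, assume $\NN=|\cdot|$ and let $v$ be a point of the unit ball exposed by $\eta$. The slices $\{\eta>|\eta|-\kappa\}$ of the ball shrink to $v$ as $\kappa\downarrow0$, and each contains a maximal face. As exposed points are dense among extreme points, the norm is rounded.

For a strictly convex norm each point of the sphere is a maximal face. For a smooth norm each unit covector is extreme, and we may take $\xi=\eta/|\eta|$ in \eqref{eq:extreme}.
\end{proof}

By \eqref{eq:extreme} the sets $\{x\in E:\NN_x(\eta)>c\}$ are projections of Borel sets, so $\NN_x(\eta)$ is measurable in $x$.

\begin{example}\label{ex:norms}
The maximal faces of a polyhedral norm are its facets, so such a norm is not rounded if $n\ge2$. One finds
\[
 \NN(\eta)=\min_i|\eta_i|\quad\text{for }\ell^1,\qquad
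 \NN(\eta)=\Big[2\max_i|\eta_i|-\sum_i|\eta_i|\Big]^+\quad\text{for }\ell^\infty.
\]
\end{example}

\section{Geodesics in prescribed directions}\label{sec:positive}

The positive results use only geodesics which end in a countable dense set.

\begin{theorem}\label{thm:lower}
Let $(X,d,m)$ be a PI space and let $f$ be Lipschitz. Then
\[
 |\nabla_g^+f|(x)\ge\NN_x(Df(x))\qquad\text{for $m$-a.e. }x\in X.
\]
In particular {\rm(i)} holds if almost all tangent norms are rounded.
\end{theorem}

\begin{proof}
Fix a chart $(E,\psi)$ and a dense set $P=\{p_1,p_2,\dots\}$. Let $\xi_p(x)$ be the differential of $-d(\cdot,p)$ at $x$, which is a unit covector wherever it exists, and let $C_x$ be the closed convex hull of $\{\xi_p(x):p\in P\}$. We claim that $C_x$ is the dual unit ball for almost every $x\in E$. This is a one-sided version of \cite[Theorem~1.6]{CKS}.

A $1$-Lipschitz function $u$ is the locally uniform limit of $u_k=\max_{i\le k}(u(p_i)-d(\cdot,p_i))$, and $Du_k(x)\in C_x$ almost everywhere. Multiply these functions by a cutoff equal to $1$ on a given ball. By Theorem~\ref{thm:cheeger}(b) and Mazur's lemma, suitable convex combinations of the $Du_k$ converge to $Du$ almost everywhere in that ball. Hence $Du(x)\in C_x$ almost everywhere.

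Now let $\eta$ be a rational covector. The set $\{x\in E:|\eta|_x<1\}$ is covered by countably many measurable sets on which $\eta\circ\psi$ is $1$-Lipschitz: take the points $x$ with $|\eta(\psi(z)-\psi(x))|\le d(z,x)$ for all $z\in B(x,1/k)$, and intersect with balls of radius $1/(2k)$. Using $1$-Lipschitz extensions from these sets we get $\eta\in C_x$ for almost every $x$ with $|\eta|_x<1$. The claim follows.

Take $x\in E\setminus P$ at which the claim holds and $Df(x)$ exists; note that $m(P)=0$. Let $\sigma$ be a unit speed geodesic from $x$ to $p\in P$. Every limit point $v$ of $(\psi(\sigma_s)-\psi(x))/s$ as $s\downarrow0$ satisfies $\|v\|_x\le1$ and $\xi_p(x)(v)=1$. Therefore
\[
 \liminf_{s\downarrow0}\frac{f(\sigma_s)-f(x)}s\ge\min_{F(\xi_p(x))}Df(x).
\]
By the claim, every extreme point of the dual ball lies in the closure of $\{\xi_p(x):p\in P\}$. We conclude by \eqref{eq:lsc} and \eqref{eq:extreme}.
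\end{proof}

\begin{remark}
If the tangent norms are both smooth and strictly convex, the proof gives more. At almost every $x$ each geodesic to a point of $P$ has an initial velocity in the chart, and these velocities are dense in the unit sphere. Cheeger's tangent space is then generated by geodesic directions, as in Alexandrov geometry.

The theorem also removes the entropy assumption from \cite[Proposition~4.2]{AR} in bounded PI spaces with rounded tangent norms. Indeed a Kantorovich potential $\varphi$ always satisfies $|\nabla_g^+\varphi|(x)\le d(x,y)\le|\nabla\varphi|(x)$ for almost every pair $(x,y)$ of an optimal plan, and by (i) these are equalities when the first marginal is absolutely continuous.
\end{remark}

Property (ii) concerns every curve, including those in the set where differentials do not exist, so its hypothesis must be made at every point. A \emph{line} is an isometric embedding of $\R$. We say that \emph{lines do not branch} in a space if two lines which agree on $(-\infty,0]$ are equal. The blow-up below is modelled on the one in \cite[Theorem~4.3]{AR}.

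\begin{theorem}\label{thm:upper}
Let $(X,d)$ be locally doubling, and suppose that lines do not branch in any tangent of $X$. Then $|\nabla_g^+f|$ is an upper gradient of every Lipschitz function $f$.
\end{theorem}

\begin{proof}
Let $\gamma$ be a unit speed curve, let $P$ be countable and dense, and put $g_p(t)=-d(\gamma_t,p)$. For $a<b$ we have
\[
 d(\gamma_a,\gamma_b)=\sup_{p\in P}\big(g_p(b)-g_p(a)\big)\le\int_a^b\sup_{p\in P}g_p'(t)\,dt,
\]
so $\sup_pg_p'(t)=1$ for almost every $t$. Fix such a $t$ at which $f\circ\gamma$ and all the $g_p$ are differentiable and at which
\[
 d(\gamma_{t+a},\gamma_{t+b})=|a-b|+o(|a|+|b|).
\]
The last condition holds almost everywhere by metric differentiability \cite{Ki1}. Choose $p_k\in P$ with $g_{p_k}'(t)>1-1/k$, and a unit speed geodesic $\sigma^k$ from $x=\gamma_t$ to $p_k$. We claim that
\[
 \epsilon_k:=\limsup_{s\downarrow0}\frac{d(\sigma^k_s,\gamma_{t+s})}s\longrightarrow0.
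\]

Otherwise, along a subsequence, there are $\delta>0$ and $s_k\downarrow0$ with $d(\sigma^k_{s_k},\gamma_{t+s_k})\ge\delta s_k$. We may take $s_k$ so small that for $0\le a,b\le k$
\[
 d(\gamma_{t-as_k},\sigma^k_{bs_k})\ge d(\gamma_{t-as_k},p_k)-d(\sigma^k_{bs_k},p_k)\ge\big((1-1/k)a+b\big)s_k.
\]
Pass to a tangent along a subsequence of the scales $s_k$. The curve $\gamma$ converges to a line, and the $\sigma^k$ converge to a ray. By the last inequality this ray forms a line together with the negative half of the first line. The two lines differ at time $1$, which is a contradiction.

Testing \eqref{eq:slope} with $\sigma^k$ gives $|\nabla_g^+f|(\gamma_t)\ge(f\circ\gamma)'(t)-\epsilon_k\operatorname{Lip}(f)$. We let $k\to\infty$, and apply the same argument to the reversed curve. Thus $|(f\circ\gamma)'|\le|\nabla_g^+f|\circ\gamma$ almost everywhere.
\end{proof}

Theorem~\ref{thm:upper} applies to manifolds with a continuous strictly convex Finsler metric and to the Heisenberg groups. It applies to $RCD(K,N)$ spaces with $N<\infty$, because their tangents split along every line \cite{G}. Theorem~\ref{thm:lower} gives (i) on all compact sub-Riemannian manifolds, and more generally on all PI spaces with Euclidean tangent norms, however their geodesics branch.

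\begin{remark}\label{rem:mcp}
A curvature bound gives (i) whatever the tangent norms are, by a standard averaging argument. Assume the measure contraction property $MCP(K,N)$ of \cite{O1}. Let $f$ be $1$-Lipschitz, $x$ a Lebesgue point of $g=|\nabla_g^+f|$, $r=d(x,z)$ small, and $A=B(z,\epsilon r)$. The normalized restriction of $m$ to $A$ can be moved to $x$ along geodesics with density at most $C(1-t)^{-N}/m(A)$ at time $t$. Average the upper gradient inequality over these geodesics, using $g\le1$ for $t>1-\epsilon$. This gives
\[
 \frac{|f(z)-f(x)|}r\le g(x)+C\epsilon+\frac{C_\epsilon}{m(B(x,2r))}\int_{B(x,2r)}|g-g(x)|\,dm,
\]
and hence $|\nabla f|(x)\le g(x)$.
\end{remark}

\section{Conformal changes of the distance}\label{sec:conformal}

From now on $(X,d)$ is compact. Let $\DD$ be the set of geodesic distances on $X$ which are bi-Lipschitz equivalent to $d$. Convergence in $\DD$ will mean uniform convergence with uniform bi-Lipschitz constants. If $\rho_k\to\rho$, any sequence of $\rho_k$-geodesics has a subsequence converging uniformly to a $\rho$-geodesic.

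For $\rho\in\DD$ and a Borel weight $w$, bounded and bounded away from zero, define $\rho_w\in\DD$ by
\[
 \rho_w(a,b)=\inf\Big\{\int_\gamma w:\ \gamma\text{ joins $a$ to }b\Big\},
\]
the integral being taken with respect to $\rho$-arclength. Let $\WW$ be the space of positive continuous functions on $X$ with the complete distance $\sup|\log w-\log w'|$. For a closed set $G$, let $\WW_G$ consist of those equal to $1$ on $G$. A property is \emph{generic} if it holds on a residual set.

We say that $\rho$ is \emph{conformal to $d$ at $x$} if $\rho(a,b)/d(a,b)$ has a limit as $a,b\to x$. For $w\in\WW$ the distance $d_w$ is conformal to $d$ everywhere, with limit $w(x)$. It therefore has the same tangents as $d$. In a PI space it has the same charts, with tangent norms $w(x)\|\cdot\|_x$. We write $|\nabla_g^+f|_w$ for the slope \eqref{eq:slope} in $(X,d_w)$.

\subsection{Two constructions of distances}

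The first construction imitates an arbitrary perturbation of the distance by conformal ones. In Euclidean domains, results of this kind are due to Braides, Buttazzo and Fragal\`a \cite{BBF}.

\begin{lemma}\label{lem:approx}
Let $\rho,\tilde\rho\in\DD$ with $\Lambda^{-1}\rho\le\tilde\rho\le\Lambda\rho$, and suppose that they coincide in a neighbourhood of each point of a closed, possibly empty, set $G$. Then there are $w_k\in\WW_G$ with $\Lambda^{-1}\le w_k\le\Lambda$ and $\rho_{w_k}\to\tilde\rho$.
\end{lemma}

\begin{proof}
Given $\tau>0$, join all pairs of points of a finite $\tau$-net by $\tilde\rho$-geodesics, and call their union $\Gamma$. On $\Gamma$ the Hausdorff measures satisfy $\HH^1_{\tilde\rho}=\vartheta\HH^1_\rho$, where $\Lambda^{-1}\le\vartheta\le\Lambda$ and $\vartheta=1$ near $G$. By Lusin's theorem $\vartheta$ is continuous on a compact set $H\subset\Gamma$ with $\HH^1_\rho(\Gamma\setminus H)<\tau$.

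Let $\omega$ equal $\vartheta$ on $H$, $1$ on $G$, and $\Lambda$ elsewhere. This function is lower semicontinuous. The $\tilde\rho$-length of an injective curve $\gamma$ is the $\HH^1_{\tilde\rho}$-measure of its image, so it is at most $\int_\gamma\omega$. Thus $\tilde\rho\le\rho_\omega$. Travelling through the net and along $\Gamma$ gives $\rho_\omega\le\tilde\rho+C(\Lambda)\tau$.

The continuous functions $\omega_k=\inf_z(\omega(z)+k\rho(z,\cdot))$ increase to $\omega$. They equal $1$ on $G$ for large $k$, since $\omega\ge1$ near $G$. By the Arzel\`a--Ascoli theorem and the lower semicontinuity of weighted length, $\rho_{\omega_k}$ increases to $\rho_\omega$, and the convergence is uniform by Dini's theorem. It remains to let $\tau\downarrow0$.
\end{proof}

The second construction produces a distance from a prescribed distance function to one point.

\begin{definition}
Let $\rho\in\DD$, $p\in X$, $u=\rho(\cdot,p)$ and $0<\epsilon<1$. Let $B$ be a compact set not containing $p$. An \emph{$\epsilon$-modification of $u$ in $B$} is a pair $(\tilde u,h)$ of continuous functions, equal to $(u,1)$ outside $B$, such that $\tilde u$ is $(1+\epsilon)$-Lipschitz and
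\[
 1-\epsilon\le h\le|\nabla^-\tilde u|\qquad\text{on }X\setminus\{p\}.
\]
A curve $\sigma$ is \emph{descending} if $\tilde u(\sigma_0)-\tilde u(\sigma_t)\ge\int_{\sigma|_{[0,t]}}h$ for all $t$. Here all metric notions refer to $\rho$.
\end{definition}

Modifications in finitely many disjoint compact sets combine to a modification in their union. The next proof uses the usual construction of curves of descent from a lower bound on the slope, compare \cite{DIL}.

\begin{lemma}\label{lem:realize}
For every $\epsilon$-modification there is $\tilde\rho\in\DD$ with $(1-\epsilon)\rho\le\tilde\rho\le(1+\epsilon)\rho$, equal to $\rho$ near each point outside $B$, such that all $\tilde\rho$-geodesics ending at $p$ are descending.
\end{lemma}

\begin{proof}
Let $\tilde\rho$ be the length distance induced by $\max\{\rho_h(a,b),|\tilde u(a)-\tilde u(b)|\}$. Only the last assertion needs proof. It suffices to show that $\tilde\rho(\cdot,p)=\tilde u$. Indeed, along a geodesic to $p$ the decrease of $\tilde u$ then equals the $\tilde\rho$-length, which is at least $\int h$.

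The descending slope vanishes at a minimum point, so $\tilde u>\tilde u(p)=0$ away from $p$. Let $0\le l<\tilde u(x)$ and $0<\kappa<1$. A minimizer $z$ of $\max\{\tilde u,l\}+\kappa\rho_h(x,\cdot)$ satisfies $\tilde u(z)\le l$, for otherwise $z\ne p$ and $|\nabla^-\tilde u|(z)\le\kappa h(z)$. Comparing $z$ with $x$ and letting $\kappa\uparrow1$, we find a point of $\{\tilde u=l\}$ within $\rho_h$-distance $\tilde u(x)-l$ of $x$.

Iterate this along finer and finer subdivisions of $[0,\tilde u(x)]$. In the limit we obtain a curve $\sigma$ from $x$ to $p$ which is $1$-Lipschitz for $\rho_h$ and has $\tilde u(\sigma_t)=\tilde u(x)-t$. Hence $\tilde\rho(x,p)\le\tilde u(x)$. The opposite inequality holds by definition.
\end{proof}

\subsection{Steering the geodesics to one point}

We treat (i) and (ii) together. In each of the following two settings we specify a continuous function $\Phi$ on $X\times X$, a measure $\mu$, and a weakly continuous family of measures $\mu_y$ indexed by a compact metric space $Y$.

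\smallskip
\noindent\emph{Setting I.} Here $(X,d,m)$ is a compact PI space, $(E,\psi)$ is a chart with $n\ge2$, $\eta$ is a covector and $c>0$. We put
\[
 \Phi(x,z)=\eta(\psi(z)-\psi(x))-c\,d(x,z).
\]
The measure $\mu$ is the restriction of $m$ to $\{x\in E:\NN_x(\eta)<c\}$. The space $Y$ is one point, and $\mu_y=\mu$.

\smallskip
\noindent\emph{Setting II.} Here $X=\T^n=\R^n/\mathbb Z^n$, the charts are the usual local coordinates, and $\mu=m$ is Lebesgue measure. The distance $d$ comes from a norm whose unit sphere contains a nondegenerate segment $[v_0,v_1]$. Let $v$ be the midpoint of this segment, $\Pi$ the plane spanned by $v_0$ and $v_1$, and $r(z)=\dist(z,\R v)$. Fix a covector $\ell$ with $\ell(v)=1$. Choose $M>0$ so large that the concave, positively homogeneous function $f_0=\ell-Mr$ satisfies
\begin{equation}\label{eq:f0}
 f_0(e)<0\qquad\text{for all unit vectors }e\in\Pi\setminus(v_0,v_1).
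\end{equation}
We take $\Phi(x,z)=f_0(z-x)$ near the diagonal. Finally $Y=\T^n$, and $\mu_y$ is the length measure on the segment $S_y=y+[0,t_0]v$, with $t_0>0$ small and fixed.

\smallskip
In both settings a $\mu$-null set is $\mu_y$-null for a dense set of $y$; in the second this is Fubini's theorem. Moreover $\mu$ vanishes on each geodesic $\sigma$ of each $\rho\in\DD$. Otherwise \eqref{eq:lift} would hold at some density point of $\sigma$. A ball of radius $R$ in $\R^n$ would then lie within distance $o(R)$ of a curve of length $O(R)$, which is impossible for $n\ge2$.

Our aim is to exclude geodesics from $x$ along which $\Phi(x,\cdot)$ is initially nonnegative. The following lemma is the local step. It is essential that $\theta$ does not depend on $\epsilon$.

\begin{lemma}\label{lem:steer}
In either setting, let $G$ be a closed $\mu$-null set, let $p\in G$, and let $\rho\in\DD$ be conformal to $d$ at all points outside $G$. There are $\theta>0$ and a dense set of $y\in Y$ such that $\mu_y$-almost every $x_0$ lies outside $G$ and has the following property.

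For every $0<\epsilon<1/10$ and all sufficiently small $R$, there are a $2\epsilon$-modification of $\rho(\cdot,p)$ in $B=\overline B_\rho(x_0,R)$ and a compact set $K\subset B$ with $\mu_y(K)\ge\theta\mu_y(B)$ such that every descending curve which starts at $x\in K$ and leaves $B$ passes, before leaving, through a point $z$ with $\Phi(x,z)<0$.
\end{lemma}

\begin{proof}
We consider the points $x_0\notin G$ at which $u=\rho(\cdot,p)$ is differentiable and Theorem~\ref{thm:cheeger}(c) holds. In Setting I we also require $x_0$ to belong to the set defining $\mu$ and to be a density point of it. These points have full $\mu$-measure, hence full $\mu_y$-measure for a dense set of $y$. In Setting II we take $x_0$ in the relative interior of $S_y$.

Multiplying $\rho$ by a constant, we may assume that $\rho/d\to1$ at $x_0$. Then \eqref{eq:short} and \eqref{eq:lift} hold for $\rho$ as well. We subtract from $u$ and $\psi$ their values at $x_0$, and divide $\rho$, $d$, $u$ and $\psi$ by $R$, so that $B$ has radius $1$. Balls refer to $\rho$, and norms are those at $x_0$. The symbol $o(1)$ denotes errors which tend to zero uniformly as $R\downarrow0$; all other parameters are fixed before $R$. Thus
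\[
 u=-\xi\circ\psi+o(1)\quad\text{on }B,\qquad|\xi|=1.
\]
Call a function on an open set \emph{$\epsilon$-eikonal} if it is locally $(1+\epsilon)$-Lipschitz and its descending slope is everywhere at least $1-\epsilon$. This property is preserved by finite minima. Adding an $\epsilon'$-Lipschitz function replaces $\epsilon$ by $\epsilon+\epsilon'$.

\smallskip
\emph{Step 1: transplanting functions from $\R^n$.} Let $U$ be $1$-Lipschitz on $\R^n$, and suppose that $U(z+te)=U(z)-t$ for some unit vector $e$ and all $z,t$. Define
\[
 \widehat U(a)=\min\{U(\psi(z))+\rho(a,z):\ 1\le\rho(x_0,z)\le5\}.
\]
This function is $0$-eikonal on $B(x_0,1)$, as one sees by moving towards a minimizer. Moreover
\begin{equation}\label{eq:transplant}
 \widehat U=U\circ\psi+o(1)\quad\text{on }B.
\end{equation}
Here $\ge$ follows from \eqref{eq:short}. For $\le$, use the point $z$ given by \eqref{eq:lift} for the vector $3e$. It is admissible because $2-o(1)\le\rho(x_0,z)\le4+o(1)$.

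\smallskip
\emph{Step 2: changing the differential.} We shall find a unit covector $\xi_1$ and a radius $s>0$, both independent of $R$, an $\epsilon$-eikonal function $V$ on $B(x_0,1)$, and finitely many disjoint balls $Q_j=\overline B(a_j,s)\subset B(x_0,1/3)$ such that
\begin{equation}\label{eq:V}
 |V-u|\le\epsilon/8+o(1),\qquad V+\xi_1\circ\psi\ \text{ is constant up to $o(1)$ on each }Q_j.
\end{equation}
In addition the set $K=\bigcup_j\overline B(a_j,s/20)$ will satisfy $\mu_y(K)\ge\theta\mu_y(B)$.

\emph{In Setting I}, put $t=1/(n+1)$. By Carath\'eodory's theorem, $\xi=t\xi_1+(1-t)\xi_2$ with $\xi_1$ extreme in the dual unit ball and $|\xi_2|\le1$. By \eqref{eq:extreme},
\begin{equation}\label{eq:goalI}
 \min_{F(\xi_1)}\eta<c.
\end{equation}
Let $b=\epsilon/8$. If $\xi_1=\xi_2$, take $U=-\xi$. Otherwise let $S$ be the continuous function on $\R$ with $S(0)=0$ and period $b|\xi_1-\xi_2|$, whose slope is $1-t$ on the first fraction $t$ of each period and $-t$ on the rest. Take
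\[
 U=-\xi-S\circ(\xi_1-\xi_2).
\]
Then $|U+\xi|\le b$. The differential of $U$ equals $-\xi_1$ on parallel slabs of width $tb$, repeated with period $b$, and $-\xi_2$ between them. Any $e\in F(\xi)$ has $\xi_1(e)=\xi_2(e)=1$, so Step 1 applies, and we set $V=\widehat U$.

Choose a maximal $4b$-separated set in $B(x_0,1/4)$. By \eqref{eq:lift} we can move each of its points, by less than $b$, to a point $a_j$ such that $\psi(a_j)$ is within $o(1)$ of the middle hyperplane of one of the slabs. If $\xi_1=\xi_2$ no move is needed. With $s=tb/4$, \eqref{eq:V} follows from \eqref{eq:short} and \eqref{eq:transplant}. The balls $B(a_j,5b)$ cover $B(x_0,1/4)$ and $b/s=4(n+1)$. Hence $m(K)\ge2\theta m(B)$, where $\theta>0$ depends only on $n$ and the doubling constant of $(X,\rho,m)$. Since $x_0$ is a density point, $\mu(K)\ge\theta\mu(B)$ for small $R$.

\emph{In Setting II}, let $\Sigma=\{\zeta:|\zeta|=1,\ \zeta(v)=\xi(v)\}$. We claim that there are a Lipschitz path $(\alpha_t)_{t\in[0,1]}$ in $\Sigma$, from $\xi$ to some $\xi_1$, and a vector $e\in F(\xi_1)\cap\Pi$ outside $(v_0,v_1)$.

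If $\xi(v)=\pm1$, take the constant path and $e=\pm v_0$. Suppose $|\xi(v)|<1$. If $n=2$, take the constant path. If $n\ge3$, choose a functional of norm one on $\Pi$ with value $\xi(v)$ at $v$, and let $\xi_1$ be an extension of norm one. The path exists because $\Sigma$ is the boundary of a convex body of dimension $n-1\ge2$. In both cases $F(\xi_1)$ meets $\Pi$. It misses $(v_0,v_1)$, since otherwise $\xi_1(v)=1$. This proves the claim.

Choose a covector $\eta\ge f_0$ with $\eta(e)=f_0(e)$. By \eqref{eq:f0},
\begin{equation}\label{eq:goalII}
 \min_{F(\xi_1)}\eta<0.
\end{equation}
We now run through the path slowly as we approach the axis $\R v$. For small $\beta>0$ put
\[
 \chi(z)=\min\big\{1,[\beta\log(\beta/r(z))]^+\big\},\qquad U(z)=-\alpha_{\chi(z)}(z).
\]
Thus $U=-\xi$ where $r\ge\beta$, and $U=-\xi_1$ where $r\le\beta e^{-1/\beta}$. The differences $\alpha_t-\alpha_{t'}$ vanish on $v$, so $|(\alpha_t-\alpha_{t'})(z)|\le C|t-t'|r(z)$. Hence $|U+\xi|\le C\beta$. Since $|\nabla\chi|\le\beta/r$, we also have at every $z$
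\[
 \limsup_{z'\to z}\frac{|U(z')-U(z)+\alpha_{\chi(z)}(z'-z)|}{\|z'-z\|}\le C\beta.
\]
Take $C\beta\le\epsilon/8$. By conformality at $x_0$, the function $V=U\circ\psi$ is $\epsilon$-eikonal for small $R$. Fix $s<\min\{1,\beta e^{-1/\beta}\}/100$, and place the points $a_j$ at intervals $3s$ along the part of the axis inside $B(x_0,1/4)$. Then \eqref{eq:V} holds, and $\mu_y(K)\ge\theta\mu_y(B)$ with an absolute constant $\theta>0$.

\smallskip
\emph{Step 3: gluing.} The rest of the proof is common to both settings. On $B(x_0,1)$ let
\[
 u_1=\min\Big\{u,\ V+\epsilon\max\big\{\rho(\cdot,x_0)-\tfrac12,\,-\tfrac16\big\}\Big\}.
\]
For small $R$, \eqref{eq:V} gives $u_1=u$ outside $B(x_0,3/4)$ and $u_1=V-\epsilon/6$ on $B(x_0,1/3)$. Extended by $u$, the function $u_1$ is $2\epsilon$-eikonal on $X\setminus\{p\}$.

Next we tilt $\xi_1$, in order to select the part of its face where $\eta$ is smallest. Fix $\lambda>0$ with $\lambda|\eta|\le\epsilon/8$, and put
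\[
 \zeta=\xi_1-\lambda\eta,\qquad L=|\zeta|\in[1-\epsilon/8,1+\epsilon/8].
\]
Step 1, applied to $-\zeta/L$, provides an $L$-Lipschitz function $W=-\zeta\circ\psi+o(1)$ on $B(x_0,1)$ whose descending slope is $L$ everywhere. The function $W_j=W-W(a_j)+u_1(a_j)$ satisfies $|W_j-u_1|\le\epsilon s/8+o(1)$ on $Q_j$. Define
\[
 \tilde u=\min\big\{u_1+\epsilon(s-\rho(\cdot,a_j)),\ W_j+\epsilon s/2\big\}\quad\text{on }Q_j,
\]
and $\tilde u=u_1$ elsewhere. For small $R$ the first term is the smaller one where $\rho(\cdot,a_j)\ge3s/4$, and the second is the smaller one on $B(a_j,s/4)$. Since $u_1$ is $\epsilon$-eikonal near $Q_j$, the function $\tilde u$ is continuous on $X$ and $2\epsilon$-eikonal on $X\setminus\{p\}$.

The descending slope of $\tilde u$ equals $L$ on the balls $B(a_j,s/4)$, and equals $1$ outside $\overline B(x_0,3/4)\cup\{p\}$. We can therefore choose a continuous $h$, with $h=L$ on the balls $B(a_j,s/5)$, such that $(\tilde u,h)$ is a $2\epsilon$-modification in $B$.

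\smallskip
\emph{Step 4: the direction of a descending curve.} Follow a descending curve from $x\in\overline B(a_j,s/20)$ up to its first point $z$ with $\rho(x,z)=s/20$. On this arc $h=L$ and $\tilde u-W$ is constant, so $W(x)-W(z)\ge L\rho(x,z)$. The vector $q=(\psi(z)-\psi(x))/\rho(x,z)$ thus satisfies $\|q\|\le1+o(1)$ and $\zeta(q)\ge L-o(1)$. Testing $\zeta$ on $F(\xi_1)$ gives $L\ge1-\lambda\min_{F(\xi_1)}\eta$, whereas $\zeta(q)\le1+o(1)-\lambda\eta(q)$. Hence
\[
 \eta(q)\le\min_{F(\xi_1)}\eta+o(1).
\]
For small $R$ this gives $\Phi(x,z)<0$. In Setting I we use \eqref{eq:goalI} and $\rho/d\to1$, and in Setting II we use \eqref{eq:goalII} and $f_0\le\eta$.
\end{proof}

\subsection{Slopes for generic distances}

Call a nonconstant geodesic $\sigma$ \emph{fast} if $\Phi(\sigma_0,\sigma_t)\ge0$ for all small $t$. Call it \emph{$\delta$-fast} if this inequality holds on an interval $[0,T]$ with $d(\sigma_0,\sigma_T)=\delta$. A fast geodesic is $1/k$-fast for all large $k$.

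Let $Z^\delta(\rho)$ be the set of initial points of $\delta$-fast $\rho$-geodesics, and let $Z^\delta_p(\rho)$ be the set of initial points of those which end at $p$. A uniform limit of $\delta$-fast geodesics is $\delta$-fast. These sets are therefore compact, and if $\rho_k\to\rho$, every neighbourhood of $Z^\delta(\rho)$ contains $Z^\delta(\rho_k)$ for large $k$. It follows that $\mu_y(Z^\delta(\rho))$ is upper semicontinuous in $(\rho,y)$. The same statements hold for $Z_p^\delta$.

\begin{proposition}\label{prop:one}
Let $G$, $p$ and $\rho$ be as in Lemma~\ref{lem:steer}. For generic $(w,y)\in\WW_G\times Y$, the set of points joined to $p$ by a fast $\rho_w$-geodesic is $\mu_y$-null.
\end{proposition}

\begin{proof}
Fix $\delta=1/k$. The function $(w,y)\mapsto\mu_y(Z_p^\delta(\rho_w))$ is upper semicontinuous, so its points of continuity form a residual set. Let $(w,y_0)$ be such a point and let $a$ be the value there. We have to show that $a=0$.

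Apply Lemma~\ref{lem:steer} to $\rho_w$, and take $y$ near $y_0$ in the dense set it provides. Write $Z=Z_p^\delta(\rho_w)$. Given $\kappa>0$, choose an open set $O\supset Z$ with $\mu_y(O)<\mu_y(Z)+\kappa$. Let $\epsilon$ be so small that $Z_p^\delta(\tilde\rho)\subset O$ for all $\tilde\rho\in\DD$ with $(1-2\epsilon)\rho_w\le\tilde\rho\le(1+2\epsilon)\rho_w$.

By Vitali's covering theorem there are finitely many disjoint balls as in Lemma~\ref{lem:steer}, contained in $O\setminus G$ and of $d$-diameter less than $\delta$, whose total $\mu_y$-measure is at least $\mu_y(Z)/2$. The union $K$ of the corresponding compact sets has $\mu_y(K)\ge\theta\mu_y(Z)/2$. Combine the modifications, and let $\tilde\rho$ be given by Lemma~\ref{lem:realize}. A $\tilde\rho$-geodesic from $K$ to $p$ is descending and leaves the ball in which it starts, so it is not $\delta$-fast. Thus $Z_p^\delta(\tilde\rho)$ lies in the open set $O\setminus K$.

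Lemma~\ref{lem:approx}, applied to $\rho_w$ and $\tilde\rho$, now gives $w'\in\WW_G$ within distance $O(\epsilon)$ of $w$ such that $Z_p^\delta(\rho_{w'})\subset O\setminus K$. Hence
\[
 \mu_y(Z_p^\delta(\rho_{w'}))\le(1-\theta/2)\,\mu_y(Z_p^\delta(\rho_w))+\kappa.
\]
Letting $y\to y_0$ and $\epsilon,\kappa\downarrow0$, we obtain $a\le(1-\theta/2)a$ by continuity.
\end{proof}

We pass from one endpoint to all endpoints by making a fine network of geodesics slightly cheaper than the rest of the space.

\begin{proposition}\label{prop:all}
In either setting, for generic $(w,y)\in\WW\times Y$, the set of initial points of fast $d_w$-geodesics is $\mu_y$-null.
\end{proposition}

\begin{proof}
For $\delta,\kappa>0$ the set $\{(w,y):\mu_y(Z^\delta(d_w))<\kappa\}$ is open, and it suffices to prove that it is dense. Fix $(w_0,y_0)$ and $0<\epsilon<1/10$, and put
\[
 \rho=d_{w_0},\qquad\delta'=\delta\min w_0,\qquad\tau=\epsilon\delta'/10.
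\]
Join all pairs of points of a finite $\tau$-net of $(X,\rho)$ by $\rho$-geodesics $G_1,\dots,G_k$. Their union $G$ is closed and $\mu$-null. Let $P\subset G$ be a finite set which cuts each $G_i$ into arcs of $\rho$-length less than $\delta'/(2k)$.

Let $\rho^0=\rho_\omega$, where $\omega=1$ on $G$ and $\omega=e^{2\epsilon}$ elsewhere. This distance is conformal to $d$ outside $G$. The function $y\mapsto\mu_y(G)$ is upper semicontinuous and vanishes on a dense set, hence generically. By Proposition~\ref{prop:one} we can therefore choose $y$ arbitrarily near $y_0$, and $w\in\WW_G$ with $|\log w|<\epsilon$, such that $\mu_y$-almost every point lies outside $G$ and is not joined to $P$ by any fast geodesic of $\rho^1=(\rho^0)_w$.

We have $\rho\le\rho^1\le e^{3\epsilon}\rho$, and $\rho^1=\rho$ on each $G_i\times G_i$. Travelling through the net gives $\rho^1\le\rho+5\tau$. Outside $G$, the $\rho^1$-length element is at least $1+\epsilon$ times that of $\rho$.

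Let $\sigma$ be a $\rho^1$-geodesic from $x\notin G$ to a point $z$ with $d(x,z)=\delta$. Identifying it with its image, we get
\[
 \HH^1_\rho(\sigma)+\epsilon\HH^1_\rho(\sigma\setminus G)\le\rho^1(x,z)\le\HH^1_\rho(\sigma)+5\tau.
\]
Thus $\HH^1_\rho(\sigma\setminus G)\le\delta'/2$, and $\HH^1_\rho(\sigma\cap G_i)\ge\delta'/(2k)$ for some $i$. Consequently $\sigma$ passes through two points of $G_i$ between which there lies, on $G_i$, a point $p\in P$. Replacing the arc of $\sigma$ between these two points by the arc of $G_i$ gives another $\rho^1$-geodesic. So $\sigma$ shares a nontrivial initial arc with a geodesic from $x$ to $p$.

It follows that $\mu_y(Z^\delta(\rho^1))=0$. Lemma~\ref{lem:approx} gives $w_j\in\WW$ with $|\log w_j|\le3\epsilon$ and $d_{w_0w_j}\to\rho^1$. By upper semicontinuity, $\mu_y(Z^\delta(d_{w_0w_j}))<\kappa$ for large $j$.
\end{proof}

We can now prove the main result.

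\begin{theorem}\label{thm:generic}
Let $(X,d,m)$ be a compact PI space. For generic $w\in\WW$, every Lipschitz function $f$ satisfies
\[
 |\nabla_g^+f|_w(x)=\frac{\NN_x(Df(x))}{w(x)}\qquad\text{for $m$-a.e. }x\in X.
\]
\end{theorem}

\begin{proof}
The inequality $\ge$ holds for every $w$, by Theorem~\ref{thm:lower} applied to $(X,d_w,m)$. The inequality $\le$ is trivial on charts with $n=1$, where $\NN_x=|\cdot|_x$.

For the other charts, apply Proposition~\ref{prop:all} in Setting I, with all rational $\eta$ and all rational $c>0$. For generic $w$ and almost every $x\in E$ with $\NN_x(\eta)<c$, no $d_w$-geodesic from $x$ is fast, and so $w(x)|\nabla_g^+(\eta\circ\psi)|_w(x)\le c$. Hence, for almost every $x\in E$,
\[
 w(x)\,|\nabla_g^+(\eta\circ\psi)|_w(x)\le\NN_x(\eta)
\]
for all rational $\eta$. Both sides are $1$-Lipschitz in $\eta$, so this holds for all $\eta$. Finally, at a point of differentiability, $f$ and $Df(x)\circ\psi$ have the same slope along geodesics.
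\end{proof}

\begin{corollary}\label{cor:iff}
For a compact PI space the following are equivalent:
\begin{itemize}
 \item[(a)] almost all tangent norms are rounded;
 \item[(b)] {\rm(i)} holds in $(X,d_w,m)$ for every $w\in\WW$;
 \item[(c)] {\rm(i)} holds in $(X,d_w,m)$ for a nonmeagre set of $w\in\WW$.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} shows that (a) implies (b), and (b) implies (c). If (c) holds, some $w$ satisfies both (i) and the conclusion of Theorem~\ref{thm:generic}. Testing with the functions $\eta\circ\psi$ for rational $\eta$ gives $\NN_x=|\cdot|_x$ almost everywhere. This is (a), by Lemma~\ref{lem:convex}.
\end{proof}

Our last theorem settles (ii) for the conformal class of a norm. It also shows that the generic distances have the good global properties which the counterexample in \cite{AR} lacks.

\begin{theorem}\label{thm:torus}
Let $d$ be the distance induced on $\T^n$ by a norm, and let $m$ be Lebesgue measure.
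\begin{itemize}
 \item[(a)] If the norm is strictly convex, {\rm(ii)} holds in $(\T^n,d_w)$ for every $w\in\WW$. Otherwise it fails for generic $w$.
 \item[(b)] For any norm and generic $w$, the space $(\T^n,d_w)$ is non-branching, and every optimal plan for the cost $d_w^2$ with absolutely continuous first marginal is induced by a map.
\end{itemize}
\end{theorem}

\begin{proof}
All tangents of $d_w$ are isometric to the given normed space, so the first statement in (a) follows from Theorem~\ref{thm:upper}.

If the norm is not strictly convex, we are in Setting II. By Proposition~\ref{prop:all} and the Kuratowski--Ulam theorem, for generic $w$ there is $y$ such that almost no point of $S_y$ is the origin of a fast $d_w$-geodesic. Let $f$ be a Lipschitz function equal to $f_0(\cdot-y)$ near $S_y$. For $x\in S_y$ and $z$ near $x$ we have $f(z)-f(x)=\Phi(x,z)$. Hence $|\nabla_g^+f|_w=0$ almost everywhere on $S_y$, although $f$ increases by $t_0$ along this segment.

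For (b) we use the following consequence of Lemma~\ref{lem:approx}. Let $\Xi\colon\DD\to[0,\infty)$ be upper semicontinuous, and suppose that it vanishes on the distances of smooth, strongly convex, reversible Finsler metrics. Every $d_w$ is $(1+\epsilon)$-bi-Lipschitz to such a distance, for any $\epsilon>0$. So the open sets $\{w:\Xi(d_w)<\kappa\}$ are dense, and $\Xi(d_w)=0$ generically.

First let $\Xi(\rho)$ be the supremum of $s(1-s)\max_td(\gamma_t,\gamma'_t)$ over all $s\in[0,1]$ and all pairs of $\rho$-geodesics on $[0,1]$ which agree at times $0$ and $s$. It is upper semicontinuous by compactness. It vanishes exactly when $\rho$ is non-branching, as smooth Finsler distances are.

Next fix $\delta>0$. For a compact set $\Gamma\subset\T^n\times\T^n$, let $A(\Gamma)$ be the compact set of points $x$ for which there are $(x,z),(x,z')\in\Gamma$ with $d(z,z')\ge\delta$. Let $\Xi_\delta(\rho)$ be the supremum of $m(A(\Gamma))$ over all compact $\rho^2$-cyclically monotone sets $\Gamma$. Suppose that $\rho_k\to\rho$, and that $\rho_k^2$-cyclically monotone sets $\Gamma_k$ converge to $\Gamma$ in the Hausdorff distance. Then $\Gamma$ is $\rho^2$-cyclically monotone, and $A(\Gamma_k)$ eventually lies in any neighbourhood of $A(\Gamma)$. Thus $\Xi_\delta$ is upper semicontinuous.

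For a smooth strongly convex Finsler distance $\Xi_\delta$ vanishes. Indeed $\Gamma$ admits a Lipschitz Kantorovich potential, whose differential at $x$, when it exists, determines the only $z$ with $(x,z)\in\Gamma$, see \cite{O2}. So for generic $w$ we have $\Xi_{1/k}(d_w)=0$ for all $k$. Since the support of an optimal plan is cyclically monotone, this proves (b).
\end{proof}

To illustrate, take the $\ell^1$ norm on $\T^2$ and a generic $w$, which may be as close to $1$ as we wish. The space $(\T^2,d_w,m)$ is Ahlfors regular, supports a $(1,1)$-Poincar\'e inequality, is non-branching and satisfies Brenier's theorem. Nevertheless, by Example~\ref{ex:norms} and Theorem~\ref{thm:generic}, almost everywhere
\[
 |\nabla_g^+f|_w=\frac{\min\{|\partial_1f|,|\partial_2f|\}}w,
\]
while the slope along curves is $\max\{|\partial_1f|,|\partial_2f|\}/w$. In particular $\sin2\pi x_1$ has zero slope along geodesics almost everywhere, and both (i) and (ii) fail. If instead the norm is smooth but not strictly convex, then (i) holds for every $w$ and (ii) fails for generic $w$. The implication from (ii) to (i) noted in \cite{AR} therefore cannot be reversed.

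Our necessity statements concern conformal classes, and this cannot be avoided: a normed space satisfies (i) and (ii) whatever its norm, so the tangents alone do not decide these properties for an individual distance. For (i), Corollary~\ref{cor:iff} covers every compact PI space. For (ii) we have proved necessity only in the conformal class of a norm. In general spaces the hypothesis of Theorem~\ref{thm:upper} is sufficient but not necessary, as a tripod shows.

\end{document}
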